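# Snapshots versus Passes: Tight Complexity of Aggregated Polyak Stepsizes for Nonsmooth Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without interpolation, a Polyak stepsize can be applied to a finite sum by averaging stored linearizations of its components. When the optimal value is known, such steps never move away from a minimizer, whichever minibatches are drawn. The AccSPS method saves memory by linearizing at only two points, a snapshot and the current iterate. We determine what this saving costs. Consider $n$ convex $G$-Lipschitz components in unrestricted dimension, initial distance at most $R$, and lower models built from at most $S\le n$ points each. The best such method reaches accuracy $\varepsilon\le GR/2$ with an expected number of component evaluations of order exactly $n\ln(GR/\varepsilon)+nG^2R^2/(S\varepsilon^2)$. The second term remains a lower bound for arbitrary nonnegative stepsizes, so no level rule or batch size improves the worst-case order of AccSPS over the full subgradient method. The upper bound is attained by a damped Polyak stepsize that uses the optimal value but neither $G$ nor $R$. For $S=n$, its leading term is that of stochastic gradient descent. If $R$ is known instead of the optimal value, only the logarithmic term grows.**

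***Note to Practitioners*—For unbiased variance reduction, a snapshot is a good substitute for a gradient table. This paper shows that it is a poor substitute when the search direction must come from a valid lower model of a nonsmooth loss. In the worst case, the saving in passes over the data is at most proportional to the number of points behind the model. Up to a logarithmic number of additional passes, that saving is obtained by scaling the Polyak stepsize inversely with the table size and letting it grow slowly. The results are theoretical, and the constants are not optimized.**

***Index Terms*—Stochastic Polyak stepsize, finite-sum optimization, lower bounds, variance reduction, non-interpolation.**

## I. Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where every $f_i:\mathbb R^d\to\mathbb R$ is convex. The solution set $\mathcal X^\star$ is assumed nonempty, and $f^\star$ is the optimal value. The components need not share a minimizer. A *call* $(i,a)$ returns $f_i(a)$ and a subgradient $\nabla f_i(a)$, whose choice is part of the instance. An *$\varepsilon$-solution* is a point with $f(x)-f^\star\le\varepsilon$.

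### A. Background and literature review

**Stepsizes.** Polyak's method [1] uses $f^\star$ and no other problem constant, and its distance to each minimizer never increases. For $G$-Lipschitz components and initial distance $R$, it takes $\mathcal O(G^2R^2/\varepsilon^2)$ iterations of $n$ calls each. The stochastic Polyak stepsize of [2] takes one call per iteration, but without interpolation it is only guaranteed to reach a neighborhood of the solution. Remedies include decreasing stepsizes [3], auxiliary loss variables [4], and variance reduction for smooth losses [5]. The idealized stepsize analyzed in [6] is monotone and needs only $\mathcal O(G^2R^2/\varepsilon^2)$ calls, but it requires all $n$ values $f_i(x^\star)$.

**Updating directions.** The single number $f^\star$ suffices for monotonicity if the direction is the gradient of an affine minorant of the whole sum. Averaging one stored linearization per component gives such a minorant. Its gradient is the direction used in the stochastic average gradient method [7]; a related idea underlies surrogate subgradients [8]. Polyak steps on minorants of the sum appear in MSAG [9] and in the approximate subgradient method of [10].

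AccSPS [11] replaces the table by one snapshot, and its analysis emphasizes guarantees that hold for every minibatch. The works [9]–[11] are the closest to ours. To our knowledge, none of them gives a nonsmooth call complexity whose leading term is independent of $n$, or quantifies the loss from discarding the table.

**Previous work on lower bounds and memory.** The black-box lower bound $\Omega(G^2R^2/\varepsilon^2)$ [12] and the finite-sum bounds of [13] do not distinguish snapshots from tables. The memory bounds of [14] count bits and concern a single function. Methods with several snapshots were proposed for smooth problems in [15].

### B. Main contributions

We call a point at which a minorant's linearizations were computed an *anchor*, and we determine the complexity as a function of the number $S$ of anchors.

- In Section II, we define $S$-anchor methods. With nonnegative stepsizes, AccSPS is a 2-anchor method. We also define the *admissible* ones, which obey Polyak's bound on the stepsize, and introduce a damped method on a table.
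- In Section III, we show that admissible $S$-anchor methods have complexity $\Theta(n\ln(GR/\varepsilon)+nG^2R^2/(S\varepsilon^2))$ on Lipschitz convex sums of unrestricted dimension, for $1\le S\le n$ and $\varepsilon\le GR/2$. We also treat growth conditions and an unknown $f^\star$.
- In Section IV, we illustrate the mechanism behind both bounds.

## II. Polyak stepsizes on aggregated minorants

### A. Anchors

Write $\ell_{i,a}(x)=f_i(a)+\langle\nabla f_i(a),x-a\rangle$.

**Definition II.1.** An *$S$-anchor minorant* is an affine function

$$\ell=\frac1n\sum_{i=1}^n\sum_{a\in A}w_{ia}\,\ell_{i,a},\qquad |A|\le S,\quad w_{ia}\ge0,\quad\sum_{a\in A}w_{ia}=1,\tag{2}$$

where $w_{ia}>0$ only if the call $(i,a)$ has been made. An *aggregate* is a convex combination of $S$-anchor minorants, which may have different anchor sets.

Every aggregate satisfies $\ell\le f$.

**Definition II.2.** An *$S$-anchor method* is a deterministic or randomized method whose iterates and output lie in

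$$x^0-\operatorname{cone}\{\nabla\ell:\ \ell\text{ is an }S\text{-anchor minorant}\}.\tag{3}$$

It may make calls at arbitrary points. It is *admissible* if it makes calls only at current or past iterates, outputs an iterate, and takes every nonzero step in the form

$$x^{k+1}=x^k-\eta_k\nabla\ell,\qquad 0<\eta_k\le 2\,\frac{\ell(x^k)-f^\star}{\|\nabla\ell\|^2},\tag{4}$$

for some aggregate $\ell$.

The class (3) permits heavy-ball momentum, averaging, restarts and any level rule that gives nonnegative stepsizes.

AccSPS uses $A=\{x^k,\tilde x\}$. The sampled batch is linearized at $x^k$ and all other components at the snapshot $\tilde x$. The approximate gradient and function value in [11, (2), (4)] are exactly $\nabla\ell$ and $\ell(x^k)$.

Steps of the form (4) are forced by a natural requirement.

**Proposition II.3.** *Suppose that every component has been called, and let $x^{k+1}\ne x^k$. The following are equivalent.*

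1. *For every convex sum $\tilde f$ consistent with the answers so far, and every $y$ with $\tilde f(y)\le f^\star$, we have $\|x^{k+1}-y\|\le\|x^k-y\|$.*
2. *The step satisfies (4) for a minorant (2) with some finite number of anchors.*

Appendix A-A derives this from the Farkas lemma.

### B. A damped Polyak stepsize on a table

Split the components into $m\le n$ batches $\mathcal B_j$ of size at most $\lceil n/m\rceil$. Put $\phi_j=\frac mn\sum_{i\in\mathcal B_j}f_i$, so that $f=\frac1m\sum_j\phi_j$. Algorithm 1 stores one linearization per batch and is therefore an $m$-anchor method.

**Algorithm 1** Damped Polyak stepsize on a table

1. **Input:** $x^0$, a level $\hat f$, a tolerance $\varepsilon>0$.
2. Let $\ell_j$ be the linearization of $\phi_j$ at $x^0$, for every $j$. Return $x^0$ if $f(x^0)\le\hat f+\varepsilon$. Set $\gamma=1/(8m)$ and $p_{-1}=\infty$.
3. **For** $k=0,1,\dots$:
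   - Set $\ell=\frac1m\sum_j\ell_j$, $\ g^k=\nabla\ell$ and $F_k=\ell(x^k)-\hat f$.
   - Compute
   $$p_k=\min\Big\{\gamma\frac{F_k^2}{\|g^k\|^2},\ (1+\gamma)p_{k-1}\Big\},\qquad \eta_k=\frac{p_k}{F_k},\qquad x^{k+1}=x^k-\eta_kg^k.\tag{5}$$
   - With probability $1/m$, evaluate $f(x^{k+1})$, and return $x^{k+1}$ if $f(x^{k+1})\le\hat f+\varepsilon$.
   - Draw $j$ uniformly and replace $\ell_j$ by the linearization of $\phi_j$ at $x^{k+1}$.

All draws are independent, and the first entry of the minimum is $+\infty$ if $g^k=0$. The tolerance affects only termination. If $\tau$ is the index of the returned iterate, the expected number of calls is at most

$$n+2(n/m)\,\mathbb E\tau.\tag{6}$$

The first entry in (5) gives the Polyak stepsize with scaling constant $\gamma$. The second limits the growth of $p_k=\eta_kF_k$. A similar moving cap, placed on $\eta_k$ itself, was used in the experiments of [2].

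### C. Level adjustment

Suppose that $f^\star$ is unknown but a bound $R\ge\operatorname{dist}(x^0,\mathcal X^\star)$ is available. We then use a bracketing scheme and a distance test of the kind developed in [16], [17].

**Algorithm 2** Level adjustment

1. Set $f_{\rm up}=f(x^0)$ and $f_{\rm low}=f(x^0)-R\|g^0\|$, where $g^0=\frac1n\sum_i\nabla f_i(x^0)$.
2. **While** $\delta:=f_{\rm up}-f_{\rm low}>\varepsilon$:
   - Run Algorithm 1 from $x^0$ with level $\hat f=f_{\rm low}+\delta/2$ and tolerance $\delta/4$. Abort it before step $k$ if $p_0+\dots+p_k>R^2$.
   - After an abort, set $f_{\rm low}=\hat f$. If a point $x$ is returned, set $f_{\rm up}=f(x)$.
3. Return the point that attains $f_{\rm up}$.

## III. Complexity analysis

### A. Lower bounds

Throughout, $1\le S\le n$. The lower bounds hold on every run, even if the method is told the instance.

**Theorem III.1.** *For every even $d\ge2$ and all $G,R>0$, there is an instance in $\mathbb R^d$ with identical $G$-Lipschitz components and $\operatorname{dist}(x^0,\mathcal X^\star)=R$ that has the following property. Every point $x$ produced by an $S$-anchor method within $nd/(16S)$ calls satisfies*

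$$f(x)-f^\star\ \ge\ f(x^0)-f^\star=GR/\sqrt d.\tag{7}$$

*Hence, for $\varepsilon\le GR/2$, an $\varepsilon$-solution requires more than $nG^2R^2/(32S\varepsilon^2)$ calls in the worst case.*

The proof is in Appendix A-B. For $S=2$, the theorem says that AccSPS with nonnegative stepsizes needs $\Omega(G^2R^2/\varepsilon^2)$ full passes. This holds for every batch size, snapshot period, cap and level rule.

For example, with $m$ equal batches and snapshot period $m/2$, the first $k$ iterations use at most $n(1+4k/m)$ calls. The worst-case error is then at least $GR/\sqrt{34+128k/m}$. The rate $\mathcal O(GR/\sqrt k)$ in [11, Theorem III.3] assumes Condition III.2 of that paper and does not count the calls needed to enforce it. No such rate can hold uniformly in $m$ with $\mathcal O(1)$ minibatches per iteration.

**Theorem III.2.** *Let $\varepsilon\le GR/2$. There is a one-dimensional instance with $G$-Lipschitz components and $\operatorname{dist}(x^0,\mathcal X^\star)=R$ on which every admissible method, for any $S$, needs at least $\frac n{24}\ln(GR/\varepsilon)$ calls to reach an $\varepsilon$-solution.*

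The proof is in Appendix A-C.

### B. Matching upper bound

One assumption covers both Lipschitz and smooth components.

**Assumption III.3.** There are $L,\sigma\ge0$ such that, for all $j,x,y$,

$$\|\nabla\phi_j(x)-\nabla\phi_j(y)\|^2\le2L\big(\phi_j(x)-\phi_j(y)-\langle\nabla\phi_j(y),x-y\rangle\big)+\sigma^2.\tag{8}$$

Since $m|\mathcal B_j|\le2n$, components that are $G$-Lipschitz satisfy (8) with $L=0$ and $\sigma=4G$. Components that are $L_0$-smooth satisfy it with $L=2L_0$ and $\sigma=0$ [18, Theorem 2.1.5].

**Theorem III.4.** *Let Assumption III.3 hold, let $R=\operatorname{dist}(x^0,\mathcal X^\star)$, and suppose $f(x^0)-f^\star>\varepsilon$. Let $\omega\ge0$ be a nondecreasing function, possibly zero, such that*

$$f(x)-f^\star\ge\omega(\operatorname{dist}(x,\mathcal X^\star))\quad\text{whenever }\operatorname{dist}(x,\mathcal X^\star)\le R.\tag{9}$$

*Then Algorithm 1 with $\hat f=f^\star$ is admissible, its distance to every minimizer decreases on every run, and*

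$$\mathbb E\tau\le72m\ln\frac{3R\|g^0\|}{\varepsilon}+720LI_1+360\sigma^2I_2,\qquad I_q=\int_0^R\frac{2r\,dr}{\max\{\varepsilon,\omega(r)\}^q}.\tag{10}$$

The proof is in Appendix A-D. The algorithm uses none of $L,\sigma,R,\omega$, and the table size enters (10) only through the logarithmic term. Table I evaluates the other terms, with $\ln_+=\max\{\ln,0\}$.

**TABLE I.** Order of $LI_1+\sigma^2I_2$

| Components | $\omega(r)$ | Upper bound, up to a constant |
|---|---|---|
| Lipschitz | $0$ | $G^2R^2/\varepsilon^2$ |
| Lipschitz | $\mu r^\alpha$, $\alpha>1$ | $\frac{\alpha}{\alpha-1}G^2\mu^{-2/\alpha}\varepsilon^{2/\alpha-2}$ |
| Lipschitz | $\mu r$ | $(G/\mu)^2(1+\ln_+(\mu R/\varepsilon))$ |
| Smooth | $0$ | $LR^2/\varepsilon$ |
| Smooth | $\mu r^2$ | $(L/\mu)(1+\ln_+(\mu R^2/\varepsilon))$ |

Take $m=S$ and $\omega=0$ in (6) and (10). Together with Theorems III.1 and III.2, this gives our main result.

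**Theorem III.5.** *Let $1\le S\le n$ and $0<\varepsilon\le GR/2$. Consider sums of $n$ convex $G$-Lipschitz functions in arbitrary dimension, with $\operatorname{dist}(x^0,\mathcal X^\star)\le R$ and $f^\star$ known. The smallest worst-case expected number of calls with which an admissible $S$-anchor method returns an $\varepsilon$-solution is*

$$\Theta\Big(n\ln\frac{GR}{\varepsilon}+\frac nS\cdot\frac{G^2R^2}{\varepsilon^2}\Big),\tag{11}$$

*with absolute constants.*

For $S=n$, the second term is the black-box optimal $G^2R^2/\varepsilon^2$. Thus the $n$ values $f_i(x^\star)$ used in [6] can be replaced by their mean, keeping monotonicity, at the cost of a table and $\mathcal O(n\ln(GR/\varepsilon))$ more calls.

### C. Growth conditions and unknown optimal value

The factor $n/S$ persists under growth conditions.

**Theorem III.6.** *Let $\alpha\ge1$, $\mu>0$ and $\rho=(2\varepsilon/\mu)^{1/\alpha}$, and suppose $G\rho\ge2\varepsilon$. There is an instance with $G$-Lipschitz components that satisfies (9) with $R=\rho$ and $\omega(r)=\mu r^\alpha$, on which every admissible $S$-anchor method needs more than $nG^2\rho^2/(128S\varepsilon^2)$ calls to reach an $\varepsilon$-solution.*

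The proof is in Appendix A-E. By Table I, Algorithm 1 attains the optimal polynomial term for every fixed $\alpha>1$, without knowing $\alpha$ or $\mu$. For $\alpha=1$ the bounds differ by a logarithmic factor.

**Theorem III.7.** *Let the components be $G$-Lipschitz, let $R\ge\operatorname{dist}(x^0,\mathcal X^\star)$ be known, and let $\varepsilon\le GR/2$. Algorithm 2 with $m=S$ is an $S$-anchor method that does not use $f^\star$. It returns an $\varepsilon$-solution almost surely, and its expected number of calls is*

$$\mathcal O\Big(n\ln^2\frac{GR}{\varepsilon}+\frac nS\cdot\frac{G^2R^2}{\varepsilon^2}\Big).$$

The proof is in Appendix A-F. The second term again matches Theorem III.1.

## IV. Mechanism of the bounds: illustrative example

This section gives intuition and is not used in the proofs.

In the instance of Theorem III.1, every component is the maximum of $d$ affine functions whose slopes are the vertices of a regular simplex. To lower the maximum, a method must move along $d/2$ particular slopes. One anchor supplies one slope, and its weight in a minorant is at most the fraction of the components evaluated there. A slope therefore becomes useful only after about $n/S$ calls have returned it. The components are identical, so the cost comes from the requirement that the model be a valid minorant, with no sampling variance involved.

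For the upper bound, let $m\to\infty$ with $\gamma=c/m$, ignore the cap, and measure time in passes. For differentiable $f$, with $h=f(x)-f^\star$, the mean dynamics are

$$\dot x=-cF\,g/\|g\|^2,\qquad\dot g=\nabla f(x)-g,\qquad\dot F=h-(1+c)F.$$

Direct differentiation gives

$$\frac{d}{ds}\Big[\frac hF+c\ln\|g\|+(1+c)\ln F\Big]=-c-\Big(\frac hF-1-c\Big)^2.$$

Since $\|g\|\ge F/R$, the gap $h$ of this flow decays exponentially, with no growth condition. This accounts for the logarithmic term in (10). The other terms are discretization and sampling errors, which the proof charges to the decrease of the distance to $\mathcal X^\star$.

## V. Conclusion

On Lipschitz convex sums in high dimension, admissible methods with $S$ anchors need $\Theta(\ln(GR/\varepsilon)+G^2R^2/(S\varepsilon^2))$ passes. A snapshot gives no improvement in order over the full subgradient method. A full table with a damped Polyak stepsize gives the leading term of stochastic gradient descent and keeps the distance to the solutions monotone.

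Our lower bounds count anchors rather than bits of memory. They do not apply to the unbiased directions of SGD or SVRG, which lie outside (3). The optimal dependence on $S$ for smooth components remains open.

## Appendix A: Proofs of Main Theorems

### A. Proof of Proposition II.3

Write $x=x^k$ and $x'=x^{k+1}$. If $x'=x-\eta\nabla\ell$ with $\eta\ge0$, and $\ell(y)\le\hat f$, then

$$\|x'-y\|^2\le\|x-y\|^2-2\eta(\ell(x)-\hat f)+\eta^2\|\nabla\ell\|^2.\tag{12}$$

Since $\ell\le\tilde f$ for every consistent $\tilde f$, statement 2 implies statement 1.

Conversely, replace each $f_i$ by the maximum of its known linearizations. The resulting sum is consistent with the answers, and it is the maximum of finitely many minorants $\ell_s$ of the form (2). By statement 1, the inequality $\langle x-x',y-\frac{x+x'}2\rangle\le0$ holds on the nonempty polyhedron $\{y:\ell_s(y)\le f^\star\ \forall s\}$.

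The affine Farkas lemma gives $\eta\ge0$ and a convex combination $\ell$ of the $\ell_s$ such that

$$\Big\langle x-x',\,y-\frac{x+x'}2\Big\rangle\le\eta(\ell(y)-f^\star)\quad\text{for all }y.$$

Comparing slopes gives $x-x'=\eta\nabla\ell$, and setting $y=x$ gives (4). ∎

### B. Proof of Theorem III.1

**Lemma A.1.** *Let the components and their subgradient choices be identical. Suppose that at most $nd/(16S)$ calls were made, each returning one of the distinct vectors $v_1,\dots,v_d$. Call an index $r$ heavy if $v_r$ was returned more than $n/(4S)$ times, and light otherwise. Then at most $d/4$ indices are heavy, and every point of (3) can be written as*

$$x^0-\sum_rc_rv_r,\qquad c_r\ge0,\qquad\sum_{r\text{ light}}c_r\le\frac C4,\qquad C=\sum_rc_r.\tag{13}$$

*Proof.* The number of heavy indices is at most $\frac{nd}{16S}\cdot\frac{4S}n=\frac d4$.

All calls at an anchor $a$ return the same vector $v_{r(a)}$. The gradient of (2) is therefore $\sum_{a}W_av_{r(a)}$, where the weights $W_a=\frac1n\sum_iw_{ia}$ sum to one. If $r(a)$ is light, at most $n/(4S)$ calls were made at $a$, so $W_a\le1/(4S)$. There are at most $S$ anchors, so the light indices carry total weight at most $1/4$. This proportion is preserved by nonnegative combinations. ∎

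We now prove the theorem, using a variant of the classical maximum of linear functions [12], [18]. Let $e_r$ be the coordinate vectors and $\mathbf 1$ their sum. Let $b$ have $d/2$ entries $1$ and $d/2$ entries $-1$. Set

$$v_r=G(e_r-\mathbf 1/d),\qquad x^0=0,\qquad x^\star=-\frac R{\sqrt d}\,b,\qquad f_i(x)=\max_r\langle v_r,x-x^\star\rangle.$$

The oracle returns the active $v_r$ of smallest index.

We have $\|v_r\|\le G$ and $\sum_rv_r=0$, so $f^\star=0$ and $\mathcal X^\star=x^\star+\mathbb R\mathbf 1$. Since $b\perp\mathbf 1$, the initial distance is $R$ and $\langle v_r,-x^\star\rangle=GRb_r/\sqrt d$. In particular, $f(x^0)=GR/\sqrt d$.

Let $x$ have the form (13). At least $d/4$ indices with $b_r=1$ are light, so one of them has $c_r\le C/d$. For this index,

$$f(x)\ge\langle v_r,x-x^\star\rangle=\frac{GR}{\sqrt d}+G^2\Big(\frac Cd-c_r\Big)\ge\frac{GR}{\sqrt d}.$$

This proves (7). For the last claim, let $d$ be the largest even integer strictly below $G^2R^2/\varepsilon^2$. Then $GR/\sqrt d>\varepsilon$ and $d\ge G^2R^2/(2\varepsilon^2)$. ∎

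### C. Proof of Theorem III.2

Let $J=\lfloor\frac16\ln(GR/\varepsilon)\rfloor$ and $x^0=0$. If $J=0$, take $f_i(x)=G|x+R|$. At least one step is needed, and any minorant requires $n$ calls, which proves the claim.

For $J\ge1$, put $K=4J$ and

$$\varphi(x)=\begin{cases}0,&x\le-K,\\ e^x-e^{-K},&-K\le x\le0,\\ 1+x-e^{-K},&x\ge0.\end{cases}$$

Take $f_i(x)=\frac{GR}K\varphi(Kx/R)$, which is convex and $G$-Lipschitz and has initial distance $R$. Admissibility is invariant under this scaling, so we work with $\varphi$. The required accuracy becomes $K\varepsilon/(GR)\le Ke^{-3K/2}\le e^{-K}$. The method must therefore reach $x\le-K+\ln2$.

The iterates are nonincreasing. At an iterate $x>-K$, every known linearization was thus taken at some $a\in[x,0]$. Its slope is $e^a\ge e^x$. With $y=a-x$, its value at $x$ is less than $e^x\cdot e^y(1-y)$. Here $e^y(1-y)\le1$ always, and $e^y(1-y)\le-1$ for $y\ge2$. Two facts follow.

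- Every step (4) from $x$ has length less than $2$.
- A nonzero step from $x$ requires that more than $n/2$ components have been called in $[x,x+2)$. Otherwise every aggregate is negative at $x$, because it gives each component total weight $1/n$.

By the first fact, each interval $(-4j-2,-4j]$, $j=0,\dots,J-1$, contains an iterate from which a nonzero step is taken. By the second, more than $n/2$ calls are made in each of the disjoint intervals $(-4j-2,-4j+2)$. The total exceeds $nJ/2\ge\frac n{24}\ln(GR/\varepsilon)$. ∎

### D. Proof of Theorem III.4

We first prove three lemmas for an arbitrary level $\hat f$. Put $h_k=f(x^k)-\hat f$, and assume $h_0>\varepsilon$ and $g^0\ne0$. For the analysis, let the iteration continue after $\tau$. Let $\mathbb E_k$ denote expectation conditional on the draws of iterations $0,\dots,k-1$. These draws determine $p_k$ and $x^{k+1}$. We write $\nabla f=\frac1m\sum_j\nabla\phi_j$.

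Define

$$t_k=\frac{p_k\|g^k\|^2}{F_k^2}\in[0,\gamma],\qquad w_k=\frac{p_k}{F_k^2}.$$

After step $k$ and before the table is refreshed, $\ell(x^{k+1})-\hat f=(1-t_k)F_k$. The errors $\xi_j=\phi_j(x^{k+1})-\ell_j(x^{k+1})$ are nonnegative and have mean $h_{k+1}-(1-t_k)F_k$. Refreshing row $j$ adds $\xi_j/m$ to the model value. By induction, $0<F_k\le h_k$ and $p_k>0$.

For the sampled $j$, set

$$u_k=\frac{h_{k+1}}{(1-t_k)F_k},\qquad z_k=\frac{\xi_j}{m(1-t_k)F_k},\qquad \Delta_k=g^{k+1}-g^k.$$

Then

$$F_{k+1}=(1-t_k)(1+z_k)F_k,\qquad0\le z_k\le u_k-1,\qquad\mathbb E_kz_k=\frac{u_k-1}m.\tag{14}$$

By uniform sampling and (8),

$$m\,\mathbb E_k\Delta_k=\nabla f(x^{k+1})-g^k,\qquad m\|\Delta_k\|^2\le2Lz_kF_k+\frac{\sigma^2}m.\tag{15}$$

Our potential is

$$\Phi_k=\frac{h_k}{F_k}+Q_k+\frac12\ln(F_k+\varepsilon),\qquad Q_k=\frac{mt_k}{2(1+\gamma)}-\frac1{16}\ln p_k.$$

**Lemma A.2.** *Let $\chi_k$ be the indicator of $h_{k+1}\le\varepsilon$. Then*

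$$\mathbb E_k\Phi_{k+1}\le\Phi_k-\frac\gamma{18}+\frac\gamma4\chi_k+\nu_k,\qquad\nu_k=2L\eta_k\,\mathbb E_k\frac{z_k}{1+z_k}+\frac{\sigma^2w_k}m.\tag{16}$$

*Proof.* We drop the index $k$ from $t,u,z,w,g,\Delta$. Note that $m\gamma/2=1/16$ and $\gamma\le1/8$.

*Step 1: the stepsize rule.* Put

$$\theta=\frac{(1-t)^2p_k}{p_{k+1}},\qquad t'=\theta t_{k+1}=\frac{w\|g+\Delta\|^2}{(1+z)^2}.$$

By (5), either $t_{k+1}=\gamma$, or $p_{k+1}=(1+\gamma)p_k$ and hence $\theta\le1/(1+\gamma)$. In both cases, $\ln\theta\le\theta-1$ gives

$$t'-\gamma\ln\theta\ge\gamma-\theta(\gamma-t_{k+1})\ge\frac{t_{k+1}+\gamma^2}{1+\gamma}.$$

Multiply by $m/2$, and use $-\frac18\ln(1-t)\le\frac t7$ and $\frac{mt}2=\frac{mt}{2(1+\gamma)}+\frac t{16(1+\gamma)}$. Since $16(1+\gamma)\le18$, we obtain

$$Q_{k+1}-Q_k\le\frac m2(t'-t)+\frac t7-\frac{\gamma-t}{18}.\tag{17}$$

*Step 2: the new gradient.* Using $-2z\langle g,\Delta\rangle\le\|\Delta\|^2+z^2\|g\|^2$, we have

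$$\begin{aligned}\frac{\|g+\Delta\|^2}{(1+z)^2}\le\frac{\|g+\Delta\|^2}{1+z}&=\|g\|^2+2\langle g,\Delta\rangle+\frac{\|\Delta\|^2-z\|g\|^2-2z\langle g,\Delta\rangle}{1+z}\\&\le\|g\|^2+2\langle g,\Delta\rangle+z\|g\|^2+\frac{2\|\Delta\|^2}{1+z}.\end{aligned}$$

As in the analysis of quasi-monotone methods [19], we apply convexity at the new point. This gives $\eta_k\langle\nabla f(x^{k+1}),g\rangle\le h_k-h_{k+1}$. Since $w\|g\|^2=t$ and $wF_k=\eta_k$, relations (14) and (15) yield

$$\frac m2\,\mathbb E_k(t'-t)\le\frac{h_k-h_{k+1}}{F_k}-t+\frac{t(u-1)}2+\nu_k.\tag{18}$$

*Step 3: the ratio $h/F$.* Since $0\le z\le u-1$, we have $h_{k+1}/F_{k+1}=u/(1+z)\le u-z$. Also $h_{k+1}/F_k=(1-t)u$. Therefore

$$\mathbb E_k\frac{h_{k+1}}{F_{k+1}}-\frac{h_{k+1}}{F_k}\le tu-\frac{u-1}m.\tag{19}$$

*Step 4: the logarithm.* By concavity and (14),

$$\ln(F_{k+1}+\varepsilon)-\ln(F_k+\varepsilon)\le z-\frac{tF_k}{F_k+\varepsilon}.$$

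If $\chi_k=0$, then $\varepsilon<uF_k$, so $\frac{F_k}{F_k+\varepsilon}\ge\frac1{1+u}\ge\frac12-\frac{u-1}4$. If $\chi_k=1$, we use $\frac{F_k}{F_k+\varepsilon}\ge0$. In both cases,

$$\frac12\,\mathbb E_k\ln\frac{F_{k+1}+\varepsilon}{F_k+\varepsilon}\le\frac{u-1}{2m}-\frac t4+\frac{t(u-1)}8+\frac\gamma4\chi_k.\tag{20}$$

Adding (17)–(20) gives

$$\mathbb E_k\Phi_{k+1}-\Phi_k\le(u-1)\Big(\frac{13t}8-\frac1{2m}\Big)-\frac{3t}{28}-\frac{\gamma-t}{18}+\frac\gamma4\chi_k+\nu_k.$$

The first term is nonpositive because $t\le1/(8m)$. Since $3/28\ge1/18$, inequality (16) follows. ∎

The error $\nu_k$ involves inverse powers of $F_k$, and $F_k$ may be much smaller than the true gap. The next lemma replaces it by the true gap on average.

**Lemma A.3.** *Let $T\le\tau$ be a bounded stopping time, let $q\in\{1,2\}$, and put $Y_k=p_k/F_k^q$. Then*

$$\mathbb E\sum_{k<T}Y_k\le\mathbb E\,Z_q(T),\qquad Z_q(T):=\frac{2mp_0}{h_0^q}+3\sum_{k<T}\frac{p_k}{\max\{h_{k+1},\varepsilon\}^q}.$$

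*Proof.* Let $\beta=1+4\gamma=1+\frac1{2m}$. For $\gamma\le1/8$ we have $(1+\gamma)/(1-\gamma)^2\le\beta$. By (5) and (14),

$$Y_{k+1}\le\beta\,Y_k(1+z_k)^{-q}.\tag{21}$$

Work on the event $T>k$. Suppose first that $h_{k+1}>\varepsilon$. Bounding the convex function $(1+z)^{-q}$ by its chord on $[0,u_k-1]$ gives

$$\mathbb E_k(1+z_k)^{-q}\le1-\frac1m+\frac{u_k^{-q}}m.$$

Moreover, $Y_ku_k^{-q}\le p_k/h_{k+1}^q$.

Suppose instead that $h_{k+1}\le\varepsilon$. Then $Y_{k+1}\le\beta Y_k$, and the event $T>k+1$ has conditional probability at most $1-1/m$.

Since $\beta(1-\frac1m)\le1-\frac1{2m}$ and $\beta\le\frac32$, both cases give

$$\mathbb E_k\big[Y_{k+1}\mathbb 1_{T>k+1}\big]\le\Big(1-\frac1{2m}\Big)Y_k+\frac3{2m}\cdot\frac{p_k}{\max\{h_{k+1},\varepsilon\}^q}.$$

Multiply by $\mathbb 1_{T>k}$, take expectations and sum over $k$. The claim follows because $Y_0=p_0/h_0^q$. ∎

**Lemma A.4.** *Let $T\le\tau$ be a stopping time. Suppose that $h_0\le R\|g^0\|$ and that, on every run, $\sum_{k<T}p_k\le R^2$ and $Z_q(T)\le J_q$ for constants $J_1,J_2$. Then*

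$$\mathbb ET\le72m\ln\frac{3R\|g^0\|}\varepsilon+288LJ_1+144\sigma^2J_2.$$

*Proof.* By monotone convergence, we may assume that $T$ is bounded. Lemma A.3 gives $\mathbb E\sum_{k<T}\eta_k\le J_1$ and $\mathbb E\sum_{k<T}w_k\le J_2$. By (21) with $q=1$,

$$\sum_{k<T}\frac{\eta_kz_k}{1+z_k}\le\sum_{k<T}\Big(\eta_k-\frac{\eta_{k+1}}\beta\Big)\le\eta_0+\frac1{2m}\sum_{k<T}\eta_k.$$

Since $\eta_0\le J_1/(2m)$, we get $\mathbb E\sum_{k<T}\nu_k\le(2LJ_1+\sigma^2J_2)/m$.

On the event $\tau>k$, the conditional probability of $\tau=k+1$ is $\chi_k/m$. Hence $\mathbb E\sum_{k<T}\chi_k\le m$. Summing (16) now gives

$$\frac{\mathbb ET}{144m}\le\Phi_0-\mathbb E\Phi_T+\frac1{32}+\frac{2LJ_1+\sigma^2J_2}m.\tag{22}$$

It remains to bound the potential. We have $p_0=\gamma h_0^2/\|g^0\|^2\le\gamma R^2$ and $p_{k+1}-p_k\le\gamma p_k$, so $p_T\le2\gamma R^2$. Therefore

$$\Phi_T\ge1-\frac1{16}\ln(2\gamma R^2)+\frac12\ln\varepsilon,\qquad\Phi_0\le\frac{17}{16}-\frac1{16}\ln p_0+\frac12\ln(2h_0).$$

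Using $R\|g^0\|\ge h_0$ and $\frac3{32}+\frac{\ln2}{16}<\frac12\ln\frac32$, we conclude that

$$\Phi_0-\Phi_T+\frac1{32}\le\frac3{32}+\frac{\ln2}{16}+\frac18\ln\frac{R\|g^0\|}{h_0}+\frac12\ln\frac{2h_0}\varepsilon\le\frac12\ln\frac{3R\|g^0\|}\varepsilon.$$

Substituting into (22) proves the lemma. ∎

*Proof of Theorem III.4.* Let $\hat f=f^\star$ and $r_k=\operatorname{dist}(x^k,\mathcal X^\star)$. Since $\ell\le f^\star$ on $\mathcal X^\star$, we have $0<F_k\le\|g^k\|r_k$. In particular, $g^k\ne0$ and $h_0\le R\|g^0\|$.

The stepsize satisfies (4). By (12), for every minimizer $x^\star$,

$$\|x^{k+1}-x^\star\|^2\le\|x^k-x^\star\|^2-(2-t_k)p_k.\tag{23}$$

Hence $p_k\le\frac8{15}(r_k^2-r_{k+1}^2)$ and $\sum_kp_k\le R^2$. The step length is $t_kF_k/\|g^k\|\le r_k/8$, so $r_{k+1}\ge7r_k/8$.

Put $H(r)=\max\{\varepsilon,\omega(r)\}$. For $r\in[r_{k+1},r_k]$, condition (9) gives $\max\{h_{k+1},\varepsilon\}\ge H(7r/8)$. Thus

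$$\sum_k\frac{p_k}{\max\{h_{k+1},\varepsilon\}^q}\le\frac8{15}\int_0^R\frac{2r\,dr}{H(7r/8)^q}\le\frac8{15}\cdot\frac{64}{49}I_q\le\frac34I_q.$$

Also $h_0\ge H(R)$, so $2mp_0/h_0^q\le R^2/(4h_0^q)\le I_q/4$. Lemma A.4 applies with $T=\tau$ and $J_q=\frac52I_q$, which gives (10). ∎

### E. Proof of Theorem III.6

Let $d=\lfloor G^2\rho^2/(4\varepsilon^2)\rfloor\ge1$, and set

$$f_i(x)=G\max\{0,x_1,\dots,x_d\},\qquad x^0=\frac\rho{\sqrt d}\mathbf 1.$$

Where $f>0$, the oracle returns $Ge_r$ for the smallest active $r$. The solution set is the nonpositive orthant, at distance $\rho$ from $x^0$. We have $f(x)\ge(G/\sqrt d)\operatorname{dist}(x,\mathcal X^\star)$ and $G/\sqrt d\ge2\varepsilon/\rho=\mu\rho^{\alpha-1}$. So (9) holds and $f(x^0)\ge2\varepsilon$.

Rescale so that $G=1$ and $x^0=\mathbf 1$. Suppose that the first iterate $x$ with $f(x)<2/3$ is produced within $nd/(16S)$ calls. All these calls returned coordinate vectors, so $x$ has the form (13) with $v_r=e_r$.

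By (4) and (12) with $y=0$, we have $\|x\|\le\sqrt d$. At most $d/4$ indices are heavy, so the Cauchy–Schwarz inequality gives

$$\frac{3C}4\le\sum_{r\text{ heavy}}c_r=\sum_{r\text{ heavy}}(1-x_r)\le\frac d4+\sqrt{\frac d4}\,\sqrt d=\frac{3d}4.$$

Thus $C\le d$. There are at least $3d/4$ light indices, and their coefficients sum to at most $d/4$. One of them has $c_r\le1/3$, so $f(x)\ge2/3$, a contradiction.

In the original scale, $\frac23f(x^0)>\varepsilon$. The claim follows from $d\ge G^2\rho^2/(8\varepsilon^2)$. ∎

### F. Proof of Theorem III.7

Every stage starts at $x^0$ and takes nonnegative steps along $m$-anchor minorants, so all points lie in (3). Initially $f_{\rm low}\le f^\star\le f_{\rm up}$, by convexity.

If $\hat f\ge f^\star$, then (23) holds, so $\sum_kp_k\le R^2$ and the stage is not aborted. An abort therefore proves $\hat f<f^\star$, and the bracket remains valid. Each stage multiplies its width $\delta$ by at most $3/4$. The initial width is at most $GR$. Hence there are $\mathcal O(\ln(GR/\varepsilon))$ stages, and their widths satisfy $\sum\delta^{-2}\le\frac{16}7\varepsilon^{-2}$ on every run.

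In a stage of width $\delta$, we have $\delta/2\le h_0\le R\|g^0\|$. Let $T$ be the smaller of $\tau$ and the first $k$ with $p_0+\dots+p_k>R^2$. Then $\sum_{k<T}p_k\le R^2$. With tolerance $\delta/4$, this gives $Z_1(T)\le13R^2/\delta$ and $Z_2(T)\le49R^2/\delta^2$.

Apply Lemma A.4 with $L=0$ and $\sigma=4G$, and count calls as in (6). Conditionally on the earlier stages, the expected cost of this stage is

$$\mathcal O\Big(n\ln\frac{GR}\varepsilon+\frac nm\cdot\frac{G^2R^2}{\delta^2}\Big).$$

Summing over the stages proves the theorem. ∎
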